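# A Short Convergence Proof for Over-the-Air Federated Learning under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lowers the communication cost of federated learning (FL), but it hides the individual updates that a robust server would inspect. The ROTAF scheme of Sifaou and Li lets random groups of clients transmit in separate slots, optionally resamples the group updates, and takes their geometric median. Its main guarantee is linear convergence to a neighborhood of the optimum. We give a short, self-contained proof of this guarantee, with and without resampling. A single deterministic inequality bounds the aggregation error by vectors that do not depend on the attack, so the distribution of the uncontaminated updates is never needed. The proof also allows larger step sizes and lowers the asymptotic error bound by a factor of at least four.

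## I. Introduction

In over-the-air FL (OTA-FL), clients transmit simultaneously and the central server (CS) observes only a noisy sum of their updates [2]. One Byzantine client can alter this sum arbitrarily. Sifaou and Li [1] restore robustness by collecting one sum per group and aggregating the sums with the geometric median. Their main result [1, Theorem 3] is a convergence bound for every resampling rate $s$. The bound without resampling, $s=1$, is [1, Theorem 1].

The robustness of the geometric median was quantified by Minsker [3] and applied to batched gradients by Chen, Su and Xu [4]. Wu et al. [5] gave a mean-square bound with constant $C_\alpha^2$, where $\alpha$ is the contaminated fraction and

$$C_\alpha=\frac{2-2\alpha}{1-2\alpha}.$$

The same constant appears in the later frameworks [8], [9]. Resampling was proposed in early versions of [6] and analyzed with the geometric median by Peng et al. [7].

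The proof in [1] follows the same route as [7], the closest other analysis that we know. It uses three lemmas: the median bound of [5], mean and variance formulas for the uncontaminated resampled vectors [6], and a variance decomposition for independent inputs. A weighted Young inequality then closes the recursion.

In this work, we assign zero error to each Byzantine client and bound the error of the median by a sum over *all* groups. No conditioning on the absence of attackers is then needed. The effect of resampling follows by expanding a square and discarding nonpositive cross terms. Our contributions are the following.

1. We prove both theorems of [1] from one elementary lemma, which needs only the law of cosines. For $s=1$ the earlier proof is already short and the saving is modest. For general $s$, both resampling lemmas disappear.
2. The proof does not require independent group updates. Independence is a hypothesis of [1, Lemma 6], and it generally fails when the groups form a random partition.
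3. The error bound grows as $(1-2s\alpha)^{-1}$ instead of $(1-2s\alpha)^{-2}$, and every step size up to $1/L$ is allowed.

Several ingredients are known. Differentiating the median objective toward a reference point is the method of [3, Lemma 2.1]. The pointwise estimate that we combine with it is a weak form of the Dunkl–Williams inequality [10]. Attack-free errors are defined for all batches in [4], for a high-probability analysis without resampling. The contraction of a gradient step [11] and the negative correlation of sampling without replacement are classical. We have not seen Lemma 3 below, or this combination, in earlier work.

Section II recalls the model. Sections III and IV state the results without and with resampling. Section V compares the constants and Section VI concludes. The proofs are in the Appendix.

## II. System Model

There are $N$ clients with local losses $f_n:\mathbb R^p\to\mathbb R$. The CS seeks the minimizer $\mathbf w^*$ of a global loss $f$, starting from a fixed $\mathbf w_0$. As in the analysis of [1], the step size $\eta$ is constant and each round has one local step.

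### A. Analog over-the-air FL

In round $t$, honest client $n$ computes a stochastic gradient $\mathbf q_n$ with mean $f_n'(\mathbf w_t)$. It precodes the update $-\eta\mathbf q_n$ so that it arrives with gain $\rho_th_{\min}$. Here $h_{\min}$ is the channel threshold, and the power factor $\rho_t$ is fixed before the round. For a power budget $P$, the choice in [1], [2] is

$$\rho_t^2=\frac{P}{\max_{n\text{ honest}}\mathbb E\|\eta\mathbf q_n\|^2}.\tag{1}$$

In each slot, the CS receives the sum of the arriving signals plus $\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$ noise.

### B. Byzantine attacks

A fixed set of $B$ clients is Byzantine. Each of them may send any signal in its own slot. They may collude, and they may know everything about the past and the current round.

## III. Byzantine Resilient OTA-FL

### A. The algorithm

In each round, the CS draws a uniform partition of the clients into groups $\mathcal G_1,\dots,\mathcal G_G$ of size $m=N/G$, with one slot per group. As in the proofs of [1], all clients pass the channel threshold. Remark 1 in the Appendix relaxes this.

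Dividing the signal in slot $g$ by $m\rho_th_{\min}$ gives the group update $\mathbf u_g$. If the group has no Byzantine member, then

$$\mathbf u_g=-\frac{\eta}{m}\sum_{n\in\mathcal G_g}\mathbf q_n+\mathbf z_g,\qquad \mathbf z_g\sim\mathcal N\Big(\mathbf 0,\frac{\sigma^2}{m^2\rho_t^2h_{\min}^2}\mathbf I_p\Big).\tag{2}$$

Otherwise $\mathbf u_g$ is arbitrary, and $\mathbf z_g$ still denotes the scaled noise in its slot. Given the past, the partition, the $\mathbf q_n$ and the $\mathbf z_g$ are mutually independent. The new model is

$$\mathbf w_{t+1}=\mathbf w_t+\operatorname{geomed}(\mathbf u_1,\dots,\mathbf u_G),\tag{3}$$

where the geometric median is any minimizer of $\mathbf x\mapsto\sum_g\|\mathbf x-\mathbf u_g\|$.

### B. Convergence Analysis

**Assumption 1.**

- (i) $f$ is $\mu$-strongly convex, with $\mu>0$.
- (ii) $f'$ is $L$-Lipschitz.
- (iii) $\|f_n'(\mathbf x)-f'(\mathbf x)\|^2\le\delta^2$ for every honest $n$ and every $\mathbf x$.
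- (iv) Given the past, $\mathbb E\|\mathbf q_n-f_n'(\mathbf w_t)\|^2\le\kappa^2$ for every honest $n$.
- (v) $\rho_t^2\ge P/(\eta^2K^2)$ in every round.

Items (i)–(iv) are those of [1]. Item (v) of [1] bounds the second moment of the stochastic gradients by $K^2$ on all of $\mathbb R^p$, which implies our (v) through (1). We keep only this consequence, because a global gradient bound is incompatible with (i) and (iii). Throughout, let

$$\alpha=\frac BG,\qquad V=\delta^2+\kappa^2+\frac{p\sigma^2K^2}{mPh_{\min}^2}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, $B<G/2$ and $0<\eta\le1/L$. Then, for every $t$,*

$$\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le(1-\eta\mu)^t\big(\|\mathbf w_0-\mathbf w^*\|^2-A\big)+A\tag{4}$$

*with*

$$A=\hat A_1:=\frac{2V}{\mu^2(1-2\alpha)}.$$

Theorem 1 of [1] asserts (4) with $A_1=2C_\alpha^2V/\mu^2$, for $\eta<\min\{\mu/(2L^2),2/\mu\}$. These step sizes are covered because $\mu\le L$. The right side of (4) is nondecreasing in $A$, and

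$$C_x^2=\frac{4(1-x)^2}{(1-2x)^2}\ge\frac4{1-2x}\qquad(0\le x<\tfrac12).\tag{5}$$

Hence $\hat A_1\le A_1/4$, and [1, Theorem 1] follows.

## IV. Byzantine Resilience for Non-i.i.d. Data

### A. Resampling before aggregation

Resampling at rate $s$ forms $G$ blocks of $s$ group indices, using no index more than $s$ times in total. Every index is therefore used exactly $s$ times. Let $W_{kg}$ be the fraction of block $k$ occupied by index $g$. In (3), the CS replaces the group updates by

$$\tilde{\mathbf u}_k=\sum_gW_{kg}\mathbf u_g,\qquad k=1,\dots,G.$$

The matrix $W$ is nonnegative, its rows sum to one, and each column has at most $s$ nonzero entries. It is drawn from a fixed distribution, independently of the past, the partition, the stochastic gradients and the noise. That distribution enters our bound only through

$$\lambda=\frac1G\sum_{k,g}\mathbb E\,W_{kg}^2.$$

This is the probability that two independent uniform positions in a uniformly chosen block hold the same index.

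In *uniform resampling*, all admissible selections are equally likely. Equivalently, $s$ copies of each index are shuffled and cut into blocks. Two distinct positions then agree with probability $(s-1)/(sG-1)$, so

$$\lambda=\frac1s+\Big(1-\frac1s\Big)\frac{s-1}{sG-1}=d+\frac{1-d}{G},\qquad d=\frac{G-1}{sG-1}.\tag{6}$$

For $s=1$ we have $\lambda=1$ and take $d=1$.

### B. Convergence Analysis

**Theorem 2.** *Suppose that Assumption 1 holds, $f$ is the average of the honest losses, $B<G/(2s)$ and $0<\eta\le1/L$. Then the iterates with resampling satisfy (4) with*

$$A=\hat A_2:=\frac{2\lambda V}{\mu^2(1-2s\alpha)}.$$

Theorem 3 of [1] asserts (4) with

$$A_2=\frac2{\mu^2}C_{s\alpha}^2\Big(d+\frac{1-d}{G-B}\Big)V.$$

By (5) and (6), uniform resampling gives $\hat A_2\le A_2/4$, so [1, Theorem 3] follows. The resampling step of [1] could also be read as the sequential rule of [7]. Appendix C shows that $\hat A_2\le A_2$ under that reading too.

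The hypothesis on $f$ is the convention of the proof in [1]. Although [1] first defines $f$ as an average over all clients, its proof of Theorem 3 equates $f'$ with the mean honest gradient.

Some such centering is necessary. Take $p=m=B=1$, $G=1000$, $s=10$ and $\kappa=\sigma=0$. Give each honest client the loss $w^2/2-\delta w$, with $\delta>0$, and the Byzantine client the loss $w^2/2+999\delta w$. The average over all clients is $w^2/2$, with minimizer $0$. The median always equals the common honest update, so $w_t^2\to\delta^2$, whereas $A_2<0.83\,\delta^2$. Remark 2 covers the average over all clients when (iii) holds for all of them.

## V. Numerical Results

The table evaluates the coefficient $\mu^2A/V$ for uniform resampling and $G=20$, the default number of groups in the experiments of [1].

| $(B,s)$ | $(0,1)$ | $(5,1)$ | $(9,1)$ | $(2,2)$ | $(2,3)$ |
|---|---|---|---|---|---|
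| Bound of [1] | 8 | 18 | 242 | 7.33 | 8.81 |
| Theorems 1 and 2 | 2 | 4 | 20 | 1.71 | 1.78 |

## VI. Conclusion

Both convergence theorems for ROTAF follow from one inequality for the geometric median, which removes the attack before any expectation is taken. Grouping then contributes a second-moment bound, and resampling multiplies it by a collision probability. Like the analysis of [1], ours concerns one local step and the exact median. Several local steps and the smoothed median are natural extensions.

## Appendix

### A. Proof of Theorem 1

The only lemma we need is the following.

**Lemma 3.** *If $\mathbf a$ is a geometric median of $\mathbf v_1,\dots,\mathbf v_G\in\mathbb R^p$, then*

$$G\|\mathbf a\|^2\le2\sum_{g=1}^G\min\{\|\mathbf a\|^2,\|\mathbf v_g\|^2\}.$$

*Proof.* We may assume $D=\|\mathbf a\|>0$. Let $r_g=\|\mathbf a-\mathbf v_g\|$. Let $c_g$ be the cosine of the angle between $\mathbf a$ and $\mathbf a-\mathbf v_g$, with $c_g=-1$ if $r_g=0$.

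The right derivative of $\tau\mapsto\|(1-\tau)\mathbf a-\mathbf v_g\|$ at $0$ is $-Dc_g$. Minimality of $\mathbf a$ therefore gives $\sum_gc_g\le0$. By the law of cosines,

$$2\|\mathbf v_g\|^2=(1-c_g)(D+r_g)^2+(1+c_g)(D-r_g)^2\ge(1-c_g)D^2.$$

Also $2D^2\ge(1-c_g)D^2$. Hence $2\sum_g\min\{D^2,\|\mathbf v_g\|^2\}\ge\sum_g(1-c_g)D^2\ge GD^2$. ∎

*The aggregation error.* Fix a round and condition on the past. Put $\mathbf v_g=-\mathbf u_g/\eta-f'(\mathbf w_t)$. Geometric medians commute with translation and scaling, so

$$\mathbf w_{t+1}=\mathbf w_t-\eta f'(\mathbf w_t)-\eta\mathbf a,\tag{7}$$

where $\mathbf a$ is a geometric median of the $\mathbf v_g$. For every client and every group, define

$$\boldsymbol\xi_n=\begin{cases}\mathbf q_n-f'(\mathbf w_t),&n\text{ honest},\\ \mathbf 0,&n\text{ Byzantine},\end{cases}\qquad \mathbf e_g=\frac1m\sum_{n\in\mathcal G_g}\boldsymbol\xi_n-\frac{\mathbf z_g}{\eta}.\tag{8}$$

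These vectors do not depend on the attack in this round. By (iii) and (iv), $\mathbb E\|\boldsymbol\xi_n\|^2\le\delta^2+\kappa^2$. The noise is centered and independent, so Jensen's inequality and (v) give

$$\mathbb E\|\mathbf e_g\|^2\le\delta^2+\kappa^2+\frac{p\sigma^2K^2}{m^2Ph_{\min}^2}\le V.\tag{9}$$

By (2), $\mathbf v_g=\mathbf e_g$ for all but at most $B$ groups. In Lemma 3, bound the minimum by $\|\mathbf a\|^2$ for the exceptional groups and by $\|\mathbf e_g\|^2$ for the others. This yields

$$(G-2B)\|\mathbf a\|^2\le2\sum_{g=1}^G\|\mathbf e_g\|^2.\tag{10}$$

Therefore $\mathbb E\|\mathbf a\|^2\le\mu^2A$ with $A=\hat A_1$.

*The recursion.* The map $\mathbf x\mapsto\mathbf x-\eta f'(\mathbf x)$ fixes $\mathbf w^*$ and is $(1-\eta\mu)$-Lipschitz. Indeed, for smooth $f$ its Jacobian is symmetric with eigenvalues in $[1-\eta L,1-\eta\mu]\subset[0,1-\eta\mu]$. The general case follows by mollifying $f$, which preserves (i) and (ii). Thus (7) and convexity of the square give

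$$\begin{aligned}\|\mathbf w_{t+1}-\mathbf w^*\|^2&\le\Big((1-\eta\mu)\|\mathbf w_t-\mathbf w^*\|+\eta\mu\,\frac{\|\mathbf a\|}{\mu}\Big)^2\\&\le(1-\eta\mu)\|\mathbf w_t-\mathbf w^*\|^2+\eta\mu\,\frac{\|\mathbf a\|^2}{\mu^2}.\end{aligned}\tag{11}$$

Taking full expectations, $\Delta_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$ satisfies $\Delta_{t+1}-A\le(1-\eta\mu)(\Delta_t-A)$. Iterating proves (4). ∎

### B. Proof of Theorem 2

Condition on the past again. Now (7) holds with $\mathbf a$ a geometric median of the vectors $\sum_gW_{kg}\mathbf v_g$. These equal $\sum_gW_{kg}\mathbf e_g$ for all but at most $sB$ values of $k$. As in (10), Lemma 3 gives

$$(G-2sB)\|\mathbf a\|^2\le2\sum_{k=1}^G\Big\|\sum_gW_{kg}\mathbf e_g\Big\|^2.\tag{12}$$

The means $\mathbf b_n=\mathbb E\boldsymbol\xi_n$ sum to zero, because $f$ is the average of the honest losses. Let $g\ne h$. Given the partition, $\mathbf e_g$ and $\mathbf e_h$ are independent, and their means are the averages of the $\mathbf b_n$ over the two groups. Picking one member of each random group uniformly produces a uniform pair of distinct clients. Hence

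$$\mathbb E\langle\mathbf e_g,\mathbf e_h\rangle=\frac{\sum_{n\ne n'}\langle\mathbf b_n,\mathbf b_{n'}\rangle}{N(N-1)}=-\frac{\sum_n\|\mathbf b_n\|^2}{N(N-1)}\le0.\tag{13}$$

Since $W$ is nonnegative and independent of $(\mathbf e_1,\dots,\mathbf e_G)$, the cross terms in (12) have nonpositive expectation. By (9),

$$(G-2sB)\,\mathbb E\|\mathbf a\|^2\le2V\sum_{k,g}\mathbb E\,W_{kg}^2=2G\lambda V.$$

Thus $\mathbb E\|\mathbf a\|^2\le\mu^2\hat A_2$, and (11) gives (4) as before. ∎

### C. Variants of the model

The proofs above are complete. The following remarks extend them to other readings of the model in [1].

**Remark 1 (weak channels).** Suppose that only a nonempty set $\mathcal K_g\subset\mathcal G_g$ passes the threshold, and that the CS normalizes by $|\mathcal K_g|$. Given the past, assume that these sets are independent of the gradients, the noise and $W$, and that $\mathbb E|\mathcal K_g|^{-2}\le1/m$. The last condition holds if at least $\sqrt m$ clients per group transmit.

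Average over $\mathcal K_g$ in (8). The factor $m^{-2}$ in (9) becomes $\mathbb E|\mathcal K_g|^{-2}$, so Theorem 1 still holds. If the joint law of the sets is also invariant under relabeling of the clients, then (13) and Theorem 2 still hold.

**Remark 2 (average over all clients).** Suppose that $f=\frac1N\sum_{n=1}^Nf_n$ and that (iii) holds for every client. In (8), set $\boldsymbol\xi_n=f_n'(\mathbf w_t)-f'(\mathbf w_t)$ for Byzantine $n$. Both (9) and $\sum_n\mathbf b_n=\mathbf 0$ remain true, and so does Theorem 2.

**Remark 3 (sequential resampling).** In [7, Algorithm 1], the $j$th of the $sG$ draws is uniform among the $U_j$ indices that have been used fewer than $s$ times. It repeats any given earlier draw with conditional probability at most $1/U_j$. Therefore

$$\lambda\le\frac1s+\frac{2(s-1)}{Gs^2}\,\mathbb E\sum_j\frac1{U_j}.$$

Generate the draws with $G$ independent unit-rate Poisson clocks, stopping clock $g$ at the time $T_g$ of its $s$th ring. The wait before the $j$th ring overall has conditional mean $1/U_j$. Each $T_g$ has mean and variance $s$, so

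$$\mathbb E\sum_j\frac1{U_j}=\mathbb E\max_gT_g\le s+\Big(\sum_g\operatorname{Var}T_g\Big)^{1/2}=s+\sqrt{sG}\le\frac{3s+G}2.$$

For $G\ge2$ it follows that

$$\lambda\le\frac{2G+3s-3}{sG}\le4\,\frac{G+s-2}{sG-1}=4\Big(d+\frac{1-d}G\Big).$$

For $G=1$ the two rules coincide. By (5), Theorem 2 gives $\hat A_2\le A_2$ for the sequential rule as well.
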